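\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{conjecture}{Conjecture}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\sch}{\mathsf{s}}
\newcommand{\RR}{\boldsymbol{Z}}
\newcommand{\UU}{\boldsymbol{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\qn}[1]{\langle #1\rangle}
\newcommand{\qb}[2]{\binom{#1}{#2}_{\!\delta}}
\renewcommand{\le}{\leqslant}
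\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Amplitude maximization with separated roots, quantum dimensions, and the Nyquist time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ostrovskii and Shcherbakov found the largest amplitude $|x_t|$ of a solution to a linear difference equation of order $n$ with characteristic roots in a disc and initial values in a polydisc. Their extremal equation has a root of multiplicity $n$. We determine how far the bound can be improved when the roots lie on a circle of radius $r$ and are separated by an angle $\delta<2\pi/n$, or lie inside the circle and satisfy a matching density condition. For $n\le t\le \pi/\delta+n/2$, the maximum is attained with consecutive equispaced roots, and equals the $q$-analogue of the unrestricted maximum with $q=e^{i\delta}$. In other words, in this range hook Schur polynomials are bounded by quantum dimensions; the case $t=n$ is an inequality of Suffridge. For $r\le1$, we obtain the peak amplitude up to the factor $\cos(n\delta/4)$, and exactly if $r\le\cos(n\delta/4)$. Finally, for $r=1$, initial values in the unit disc, and $n\delta\le\pi$, we construct for every $t>\pi/\delta+n/2$ an equation whose amplitude at time $t$ is within the factor $8n(n+1)$ of the peak. These equations show that the above range of $t$ is asymptotically sharp.
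\end{abstract}

\maketitle

\section{Introduction}

A tuple $z_{1:n}=(z_1,\dots,z_n)\in\C^n$ defines the monic polynomial $f(z)=\prod_{j=1}^n(z-z_j)=\sum_{k=0}^n f_kz^k$ and the difference equation
\begin{equation}\label{eq:rec}
f_0x_t+f_1x_{t+1}+\dots+f_nx_{t+n}=0,\qquad t\ge0 .
\end{equation}
Even if the equation is stable, a solution may grow by a large factor before it settles~\cite{PSS}. To measure this effect for $\RR,\UU\subseteq\C^n$, let $\sM_t(\RR|\UU)$ be the supremum of $|x_t|$ over the solutions to~\eqref{eq:rec} with $z_{1:n}\in\RR$ and $(x_0,\dots,x_{n-1})\in\UU$. The \emph{peak amplitude} is $\sM_*(\RR|\UU):=\sup_{t\ge n}\sM_t(\RR|\UU)$. We write $\D(r)$ for the closed origin-centered disc of radius $r$, $\D=\D(1)$, $\T=\partial\D$, and $\D_n(w)=\D(w_0)\times\dots\times\D(w_{n-1})$ for $w\in\R_+^n$.

Ostrovskii and Shcherbakov~\cite{OS} computed $\sM_t$ for any pair of polydiscs. For roots in a common disc and $t\ge n$, their theorem gives
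\begin{equation}\label{eq:OS}
\sM_t(\D(r)^n|\D_n(w))=\sum_{k=0}^{n-1}w_kr^{t-k}\binom tn\binom nk\frac{n-k}{t-k},
\end{equation}
with $f(z)=(z-r)^n$ extremal at all times. Since~\eqref{eq:OS} is exact, it can only be improved by ruling out this equation, and there is a good reason to do so. For $r=1$ the extremal equation is not stable, and~\eqref{eq:OS} may grow like $t^{n-1}$, while distinct roots on $\T$ always give bounded solutions. This leads to the following question.
\begin{quote}
\emph{How far can~\eqref{eq:OS} be improved if the characteristic roots are known to be separated by an angle $\delta$?}
\end{quote}

To treat roots inside the disc as well, we express separation through harmonic measure. For $|z|<1$, let $\omega_z$ be the measure $\frac{1-|z|^2}{|e^{i\theta}-z|^2}\frac{d\theta}{2\pi}$ on $\T$; for $|z|=1$, let it be the unit mass at $z$. Define
\[
\RR_n(\delta):=\Big\{z_{1:n}\in\D^n:\ \sum_{j=1}^n\omega_{z_j}(J)\le1\ \text{ for every open arc $J\subset\T$ of length $\delta$}\Big\}.
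\]
A tuple in $\T^n$ belongs to $\RR_n(\delta)$ exactly when its entries are at arc distance at least $\delta$ from each other; we call such a tuple \emph{separated}. The sets $\RR_n(\delta)$ grow as $\delta$ decreases, and $\RR_n(\delta)\supseteq\D(\rho)^n$ once $n\delta(1+\rho)\le2\pi(1-\rho)$. Hence the setting of~\eqref{eq:OS} is the limit $\delta\to0$.

Throughout, $0<\delta<2\pi/n$ and $q^u:=e^{i\delta u}$ for real $u$. We use the $q$-numbers
\[
\qn u:=\frac{\sin(u\delta/2)}{\sin(\delta/2)},\qquad \qn m!:=\qn1\qn2\cdots\qn m,\qquad \qb mk:=\frac{\qn m!}{\qn k!\,\qn{m-k}!}.
\]
The \emph{equispaced tuple} $\zeta_{1:n}$ and the \emph{Nyquist time} $T\ge n$ are given by
\[
\zeta_j:=q^{\,j-(n+1)/2},\qquad T:=\Big\lfloor\frac\pi\delta+\frac n2\Big\rfloor .
\]
Roughly, $T$ is the moment when neighboring modes $\zeta_j^t$ reach opposite phases, with time counted from the middle of the initial window. Up to this moment, the question has an exact answer.

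\begin{theorem}\label{th:main}
Let $0<\delta<2\pi/n$, $r>0$, and $w\in\R_+^n$. For all integer $n\le t\le T$,
\begin{equation}\label{eq:main}
\sM_t(r\RR_n(\delta)|\D_n(w))=\sum_{k=0}^{n-1}w_kr^{t-k}\qb tn\qb nk\frac{\qn{n-k}}{\qn{t-k}} .
\end{equation}
The supremum is attained with the roots $r\zeta_{1:n}$ and the initial values $x_k=(-1)^{n-1-k}w_k$.
\end{theorem}

The extremal equation is real, and~\eqref{eq:main} turns into~\eqref{eq:OS} as $\delta\to0$. The formula also shows that separation helps little at first. For $t\le\pi/\delta$, it lowers~\eqref{eq:OS} at most by the factor $(\frac{t\delta/2}{\sin(t\delta/2)})^{n-1}$, which stays bounded while $t\delta=O(n^{-1/2})$; see Section~\ref{sec:equi}.

Our second result says that not much growth is possible after the Nyquist time. Put
\[
\Sigma_n(\delta):=\prod_{j=1}^{n-1}\frac{2\cos^2((n-2j)\delta/4)}{\sin(j\delta/2)} .
\]

\begin{theorem}\label{th:peak}
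Let $n\ge2$, $0<\delta<2\pi/n$, $0<r\le1$, and $w\in\R_+^n$. Let $\mu$ be the maximum of~\eqref{eq:main} over $n\le t\le T$. Then
\[
\mu\le\sM_*(r\RR_n(\delta)|\D_n(w))\le\mu\max\Big\{1,\frac r{\cos(n\delta/4)}\Big\}.
\]
Moreover, $\cos(n\delta/4)\,\Sigma_n(\delta)\le\sM_*(\RR_n(\delta)|\D^n)\le\Sigma_n(\delta)$.
\end{theorem}

Thus the peak amplitude is known exactly when $r\le\cos(n\delta/4)$. For fixed $n$ and $\delta\to0$, we get $\sM_*(\RR_n(\delta)|\D^n)\sim(4/\delta)^{n-1}/(n-1)!$.

After time $T$, the amplitude of the equispaced equation falls, and for $\delta=2\pi/N$ with integer $N$ it returns to $1$ at $t=N$. One could hope that the worst case falls too, so that the bound keeps improving. Our last theorem is a lower bound that rules this out.

\begin{theorem}\label{th:lower}
Let $n\ge2$ and $0<\delta\le\pi/n$. For every integer $t>T$,
\begin{equation}\label{eq:plateau}
\frac{\Sigma_n(\delta)}{8n(n+1)}\le\sM_t(\RR_n(\delta)|\D^n)\le\Sigma_n(\delta).
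\end{equation}
In contrast, for $T<t\le2\pi/\delta$ the equispaced roots satisfy
\begin{equation}\label{eq:fall}
\sM_t(\{\zeta_{1:n}\}|\D^n)\le\Sigma_n(\delta)\exp\Big(-\frac{n-1}8\big((t-n/2)\delta-\pi\big)^2\Big).
\end{equation}
\end{theorem}

Theorem~\ref{th:main} makes the equispaced roots extremal while $(t-n/2)\delta\le\pi$. Under the assumptions of Theorem~\ref{th:lower}, and for $t\le2\pi/\delta$, they are not extremal once $(t-n/2)\delta-\pi$ exceeds $\sqrt{8\log(8n(n+1))/(n-1)}$. If this excess is a positive constant, they lose a factor exponential in $n$. So the constant $\pi$ in the definition of $T$ cannot be increased. Example~\ref{ex:first} shows that failure can occur already at $t=T+1$. We do not determine the exact value of $\sM_t$ for $t>T$.

Let us compare these results with earlier work. The proof of~\eqref{eq:OS} in~\cite{OS} identifies the coefficients of $x_t$ in the initial values with hook Schur polynomials, and then uses the positivity of their monomial expansions. Explicit formulas for these coefficients also appear in the work of Pt\'ak and Young on powers of companion matrices~\cite{Ptak,Young}. Positivity only sees the moduli of the roots, so it cannot detect separation. What we need instead is the inequality
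\begin{equation}\label{eq:schur}
|\sch_\lambda(z_{1:n})|\le\sch_\lambda(\zeta_{1:n}),\qquad z_{1:n}\in\RR_n(\delta),
\end{equation}
whose right-hand side is the quantum dimension of $\lambda$.

We are aware of two earlier cases of~\eqref{eq:schur}. For a single column $\lambda$, which corresponds to $t=n$, it is Suffridge's coefficient bound for polynomials with separated zeros~\cite{Suf}. The extension of Suffridge's classes from the circle to the disc is due to Lamprecht~\cite{Lam}; our definition of $\RR_n(\delta)$ and Lemma~\ref{lem:circle} follow his idea. The second case is Rietsch's inequality~\cite[Sec.~11]{Rie}, proved using quantum cohomology. It gives~\eqref{eq:schur} when $\delta=2\pi/N$, the $z_j$ are distinct $N$th roots of unity, and $\lambda$ fits in an $n\times(N-n)$ box. For such roots the equispaced tuple remains extremal up to $t=N-1$, so the breakdown in Theorem~\ref{th:lower} is caused by roots off the grid. Finally, bounds for inverse Vandermonde matrices, from Gautschi~\cite{Gau} to Shah and Urschel~\cite{SU}, control $|x_t|$ uniformly in $t$. The upper bound in Theorem~\ref{th:peak} is of this kind, and it is Theorem~\ref{th:main} that shows how nearly it is reached by time $T$.

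\subsection*{Contributions and outline of the paper}
Section~\ref{sec:prelim} reduces the problem to hook Schur polynomials on the circle and solves the equispaced equation. In Section~\ref{sec:main}, we prove~\eqref{eq:schur} for hooks with $(n+2\lambda_1-2)\delta\le2\pi$, which gives Theorem~\ref{th:main}. The proof rests on a $q$-difference identity with nonnegative weights and on an energy estimate. Theorem~\ref{th:peak} is proved in Section~\ref{sec:peak}, and the examples behind Theorem~\ref{th:lower} are built in Section~\ref{sec:lower}. In Section~\ref{sec:products}, we extend Theorem~\ref{th:main} to several groups of roots, which includes the polydiscs of~\cite{OS}, and state a conjecture for general partitions.

\subsection*{Notation}
We write $z^{(j)}$ for the tuple $z_{1:n}$ with $z_j$ removed, and $\|P\|_1$ for the sum of the moduli of the coefficients of a polynomial $P$. Products over $j\ne k$ run over $j\in\{0,\dots,n-1\}\setminus\{k\}$. Note that $\qn u>0$ for $0<u<2\pi/\delta$, and that
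\begin{equation}\label{eq:qnum}
1-q^u=(1-q)\,q^{(u-1)/2}\qn u .
\end{equation}

\section{Preliminary results}\label{sec:prelim}

\subsection{Reduction to hook Schur polynomials}
The complete and elementary symmetric polynomials in $z_{1:n}$ have the generating functions
\[
H(x):=\prod_{j=1}^n\frac1{1-xz_j}=\sum_{a\ge0}\sh_ax^a,\qquad E(y):=\prod_{j=1}^n(1+yz_j)=\sum_{b\ge0}\se_by^b .
\]
Let $\sch_{(a|b)}$ be the Schur polynomial of the hook $(a+1,1^b)$. All we need from the theory of symmetric functions~\cite[Sec.~I.3]{Mac} is the identity
\begin{equation}\label{eq:gen}
S(x,y):=\sum_{a,b\ge0}\sch_{(a|b)}x^ay^b=\frac{H(x)E(y)-1}{x+y},
\end{equation}
or equivalently $\sch_{(a|b)}=\sum_{j=0}^a(-1)^j\sh_{a-j}\se_{b+1+j}$. In particular, $\sch_{(a|0)}=\sh_{a+1}$ and $\sch_{(0|b)}=\se_{b+1}$.

Let $\psi_t(z)=\sum_{k=0}^{n-1}\psi_{t,k}z^k$ be the remainder of $z^t$ modulo $f$. For distinct roots, this is the Lagrange polynomial of $z^t$ on $z_{1:n}$. For distinct unimodular roots, we use this description to define $\psi_t$ for all $t\in\Z$.

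\begin{fact}[{\cite[Fact~2.1, Prop.~4.2]{OS}}]\label{fact:hook}
Every solution to~\eqref{eq:rec} satisfies $x_t=\sum_{k=0}^{n-1}\psi_{t,k}x_k$. For $t\ge n$, one has $\psi_{t,k}=(-1)^{n-1-k}\sch_{(t-n|n-1-k)}(z_{1:n})$.
\end{fact}

Indeed, the first claim follows by substituting the shift operator into $z^t\equiv\psi_t(z)\pmod f$. The second follows because the quotient of $z^t$ by $f$ is $\sum_{j=0}^{t-n}\sh_{t-n-j}z^j$. Since $\psi_{t,k}$ is homogeneous of degree $t-k$ in the roots, we obtain
\begin{equation}\label{eq:amp}
\sM_t(r\RR|\D_n(w))=\sup_{z_{1:n}\in\RR}\ \sum_{k=0}^{n-1}w_kr^{t-k}|\psi_{t,k}| .
\end{equation}

\subsection{Explicit computation with equispaced roots}\label{sec:equi}
For $0\le k\le n-1$, put
\[
\ell_k(t):=\prod_{j\ne k}\frac{\qn{t-j}}{\qn{k-j}} .
\]
Each of the $n-1$ factors is a linear combination of $q^{t/2}$ and $q^{-t/2}$, so $\ell_k$ is a linear combination of $\zeta_1^t,\dots,\zeta_n^t$. On $\{0,\dots,n-1\}$, it equals $1$ at $k$ and $0$ elsewhere. Hence the roots $\zeta_{1:n}$ have $\psi_{t,k}=\ell_k(t)$ for all $t\in\Z$. Collecting the factors, we get
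\begin{equation}\label{eq:ell}
|\ell_k(t)|=\qb{n-1}k\frac{\prod_{j\ne k}|\sin((t-j)\delta/2)|}{\prod_{j=1}^{n-1}\sin(j\delta/2)} .
\end{equation}
If $n\le t<2\pi/\delta$, the sign of $\ell_k(t)$ is $(-1)^{n-1-k}$. With $a=t-n$ and $b=n-1-k$, this gives
\begin{equation}\label{eq:qdim}
\sch_{(a|b)}(\zeta_{1:n})=|\ell_k(t)|=\qb tn\qb nk\frac{\qn{n-k}}{\qn{t-k}}=\frac{\qn n}{\qn{a+b+1}}\qb{n+a}a\qb{n-1}b .
\end{equation}
The comparison with~\eqref{eq:OS} made in the introduction follows from the definition of $\ell_k$ and the inequalities $\sin((t-j)\delta/2)\ge\frac{t-j}t\sin(t\delta/2)$ and $\sin(|k-j|\delta/2)\le|k-j|\delta/2$.

\subsection{Reduction to the circle}

\begin{lemma}\label{lem:circle}
For any symmetric polynomial $G$, the supremum of $|G|$ over $\RR_n(\delta)$ equals its supremum over separated tuples in $\T^n$.
\end{lemma}

\begin{proof}
Let $z_{1:n}\in\RR_n(\delta)$. If some $z_j$ lies on $\T$, then so do all the others, since an interior point gives positive mass to an arc around $z_j$. So assume that all $|z_j|<1$. Put $f^*(z)=\prod_j(1-\bar z_jz)$ and
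\[
f_\eta:=\frac{f+\eta f^*}{1+\eta\overline{f(0)}},\qquad\eta\in\D .
\]
This is a monic polynomial of degree $n$ whose coefficients are holomorphic in $\eta$ near $\D$. The value of $G$ at its roots is a polynomial in these coefficients. By the maximum principle, it suffices to show that the roots of $f_\eta$ are unimodular and separated when $|\eta|=1$.

These roots solve $B=-\eta$, where $B=f/f^*$ is a Blaschke product. Along an arc $J$, the argument of $B$ increases by $2\pi\sum_j\omega_{z_j}(J)>0$. Hence $f_\eta$ has $n$ distinct roots on $\T$, and $\sum_j\omega_{z_j}$ gives mass $1$ to the arc between two consecutive ones. If this arc were shorter than $\delta$, an arc of length $\delta$ containing it would have mass greater than $1$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{sec:main}

In view of~\eqref{eq:amp} and~\eqref{eq:qdim}, the main task is to prove the following inequality.

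\begin{proposition}\label{prop:hook}
Let $0<\delta<2\pi/n$, $a\ge0$, $0\le b\le n-1$, and $(n+2a)\delta\le2\pi$. Then
\[
|\sch_{(a|b)}(z_{1:n})|\le\sch_{(a|b)}(\zeta_{1:n})\qquad\text{for all }z_{1:n}\in\RR_n(\delta).
\]
\end{proposition}

By Lemma~\ref{lem:circle}, we may assume that $z_j=e^{i\theta_j}$ form a separated tuple. Separation will enter only through the signs of the weights
\[
p_j:=\frac1{\qn n}\prod_{l\in\{1,\dots,n\}\setminus\{j\}}\frac{\sin((\theta_l-\theta_j+\delta)/2)}{\sin((\theta_l-\theta_j)/2)},\qquad 1\le j\le n.
\]
Up to normalization, these are the coefficients of the first Macdonald operator. Their nonnegativity is familiar from the compactified Ruijsenaars--Schneider model~\cite{vDV}.

\begin{lemma}\label{lem:weights}
One has $p_j\ge0$, $\sum_jp_j=1$, and
\begin{equation}\label{eq:Phi}
\Phi(x):=\prod_{j=1}^n\frac{1-qxz_j}{1-xz_j}=1+(1-q^n)\sum_{j=1}^np_j\frac{xz_j}{1-xz_j} .
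\end{equation}
\end{lemma}

\begin{proof}
Each factor in $p_j$ is $2\pi$-periodic in $\theta_l-\theta_j$. We may take this difference in $[\delta,2\pi-\delta]$, and then the factor is nonnegative. The function $\Phi$ is bounded at infinity, has at most simple poles at the points $1/z_j$, and equals $1$ at the origin. Therefore $\Phi(x)=1+\sum_jc_j\frac{xz_j}{1-xz_j}$, where, by~\eqref{eq:qnum},
\[
c_j=(1-q)\prod_{l\ne j}\frac{1-qz_l/z_j}{1-z_l/z_j}=(1-q)q^{(n-1)/2}\qn n\,p_j=(1-q^n)p_j .
\]
Letting $x\to\infty$ gives $q^n=1-(1-q^n)\sum_jp_j$. Since $q^n\ne1$, the weights sum to $1$.
\end{proof}

Next, we write a hook Schur polynomial as an average of products in which the arm $a$ and the leg $b$ appear separately. Define
\[
u_{a,j}:=\sh_a(qz_1,\dots,qz_n,z_j),
\]
the coefficient of $x^a$ in $H(qx)/(1-xz_j)$.

\begin{lemma}\label{lem:identity}
For all $a,b\ge0$,
\begin{equation}\label{eq:identity}
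(1-q^{a+b+1})\,\sch_{(a|b)}(z_{1:n})=(1-q^n)\sum_{j=1}^np_j\,z_j\,u_{a,j}\,\se_b(z^{(j)}) .
\end{equation}
\end{lemma}

\begin{proof}
Note that $H(x)=\Phi(x)H(qx)$ and $E(qy)=\Phi(-y)E(y)$. By~\eqref{eq:gen},
\[
S(x,y)-qS(qx,qy)=\frac{H(x)E(y)-H(qx)E(qy)}{x+y}=H(qx)E(y)\,\frac{\Phi(x)-\Phi(-y)}{x+y} .
\]
By~\eqref{eq:Phi}, the right-hand side equals
\[
(1-q^n)\sum_{j=1}^np_jz_j\,\frac{H(qx)}{1-xz_j}\cdot\frac{E(y)}{1+yz_j} .
\]
Now compare the coefficients of $x^ay^b$.
\end{proof}

For $a=0$ and $0\le b\le n-1$, the lemma gives $\qn{b+1}\,|\se_{b+1}(z_{1:n})|\le\qn n\max_j|\se_b(z^{(j)})|$. The tuples $z^{(j)}$ are separated, so induction on $n$ yields Suffridge's bound
\begin{equation}\label{eq:Suf}
|\se_b(z_{1:n})|\le\qb nb,\qquad0\le b\le n .
\end{equation}
The factor $u_{a,j}$ cannot be handled by the same induction, because the tuple $(qz_1,\dots,qz_n,z_j)$ need not be separated. We bound it in mean square instead, through the energy
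\[
\cE_a:=\sum_{j=1}^np_j|u_{a,j}|^2,\qquad\cE_0=1 .
\]
The next lemma is an adaptation of Clunie's method for the coefficients of starlike functions~\cite{Clu}.

\begin{lemma}\label{lem:energy}
For all $a\ge1$, with $\sh_a=\sh_a(z_{1:n})$,
\begin{equation}\label{eq:energy}
\qn a^2|\sh_a|^2\le\qn n^2\,\cE_{a-1},\qquad\cE_a=\cE_{a-1}+\frac{\qn{n+2a}}{\qn n}|\sh_a|^2 .
\end{equation}
Consequently, $\cE_a^{1/2}\le\qb{n+a}a$ whenever $(n+2a)\delta\le2\pi$.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:identity} to $\sch_{(a-1|0)}=\sh_a$ and use~\eqref{eq:qnum}. This gives
\begin{equation}\label{eq:mean}
\sum_{j=1}^np_jz_ju_{a-1,j}=q^{(a-n)/2}\frac{\qn a}{\qn n}\sh_a .
\end{equation}
The inequality in~\eqref{eq:energy} follows by Cauchy--Schwarz. Next, the generating function of $u_{a,j}$ shows that $u_{a,j}=z_ju_{a-1,j}+q^a\sh_a$. We take squared moduli, average with the weights $p_j$, and evaluate the cross term by~\eqref{eq:mean}:
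\[
\cE_a=\cE_{a-1}+|\sh_a|^2+2\cos\frac{(n+a)\delta}2\cdot\frac{\qn a}{\qn n}|\sh_a|^2 .
\]
Since $\qn n+2\cos((n+a)\delta/2)\qn a=\qn{n+2a}$, this is the identity in~\eqref{eq:energy}.

Finally, let $(n+2a)\delta\le2\pi$ and $1\le m\le a$. Then $\qn m>0$ and $\qn{n+2m}\ge0$, so~\eqref{eq:energy} implies
\[
\cE_m\le\frac{\qn m^2+\qn n\qn{n+2m}}{\qn m^2}\,\cE_{m-1}=\frac{\qn{n+m}^2}{\qn m^2}\,\cE_{m-1} .
\]
Here we used $\sin^2\alpha-\sin^2\beta=\sin(\alpha-\beta)\sin(\alpha+\beta)$. Multiplying over $m$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hook}]
The assumptions imply $(a+b+1)\delta\le(n+a)\delta<2\pi$, so $\qn{a+b+1}>0$. Take moduli in~\eqref{eq:identity}, and apply~\eqref{eq:Suf} to $z^{(j)}$, then Cauchy--Schwarz and Lemma~\ref{lem:energy}:
\[
\qn{a+b+1}\,|\sch_{(a|b)}(z_{1:n})|\le\qn n\qb{n-1}b\sum_{j=1}^np_j|u_{a,j}|\le\qn n\qb{n-1}b\qb{n+a}a .
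\]
By~\eqref{eq:qdim}, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
With $a=t-n$, the condition $t\le T$ is the same as $(n+2a)\delta\le2\pi$. By Fact~\ref{fact:hook} and Proposition~\ref{prop:hook}, every term in~\eqref{eq:amp} is maximized over $\RR_n(\delta)$ at $\zeta_{1:n}$, and~\eqref{eq:qdim} gives its value. The sign of $\ell_k(t)$ is $(-1)^{n-1-k}$, so the stated initial values attain the supremum.
\end{proof}

\begin{remark}
The Nyquist time is visible in~\eqref{eq:energy}. As long as $\qn{n+2a}>0$, a large $|\sh_a|$ increases the energy, and one tuple can be best at every step. Once $\qn{n+2a}$ turns negative, a large $|\sh_a|$ uses up the energy that later amplitudes need.
\end{remark}

\section{Peak amplitude}\label{sec:peak}

Let $n\ge2$. We factor $\Sigma_n(\delta)=CK$, where
\[
C:=\prod_{j=1}^{n-1}2\cos\frac{(n-2j)\delta}4,\qquad K:=\prod_{j=1}^{n-1}\frac{\cos((n-2j)\delta/4)}{\sin(j\delta/2)} .
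\]
By~\eqref{eq:qdim} with $a=0$, the elementary symmetric polynomials of the equispaced tuple of length $n-1$ are $\qb{n-1}k$. Summing them gives
\begin{equation}\label{eq:C}
\sum_{k=0}^{n-1}\qb{n-1}k=\prod_{j=1}^{n-1}(1+q^{j-n/2})=C .
\end{equation}
Dividing by $\prod_{j=1}^{n-1}2\sin(j\delta/2)$, we also get
\begin{equation}\label{eq:K}
K=\sum_{k=0}^{n-1}\frac1{D_k},\qquad D_k:=(2\sin(\delta/2))^{n-1}\qn k!\,\qn{n-1-k}! .
\end{equation}
The following bound holds at all times. Its proof uses an extreme-point argument, as is done for the Vandermonde determinant in~\cite{SU}.

\begin{lemma}\label{lem:uniform}
For $z_{1:n}\in\RR_n(\delta)$, $t\ge n$, and $0\le k\le n-1$, one has $|\psi_{t,k}|\le\qb{n-1}kK$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:circle}, assume that $z_{1:n}\in\T^n$ is separated. The Lagrange formula and~\eqref{eq:Suf} give
\[
|\psi_{t,k}|\le\sum_{j=1}^n\frac{|\se_{n-1-k}(z^{(j)})|}{|f'(z_j)|}\le\qb{n-1}k\sum_{j=1}^n\frac1{|f'(z_j)|} .
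\]
Order the roots cyclically. The vector of the $n$ angular gaps ranges over the simplex where each gap is at least $\delta$ and their sum is $2\pi$. Each $|f'(z_j)|$ is a product of factors $2\sin(\gamma/2)$, where $\gamma\in(0,2\pi)$ is a sum of gaps. As $\log\sin$ is concave, $1/|f'(z_j)|$ is log-convex on the simplex, hence convex. So the last sum is maximized at a vertex, that is, at a rotation of $\zeta_{1:n}$. There $|f'(\zeta_{k+1})|=D_k$, and the sum equals $K$ by~\eqref{eq:K}.
\end{proof}

To compare this with the equispaced roots near time $T$, we set $\sigma_t:=((t-n/2)\delta-\pi)/2$, so that
\begin{equation}\label{eq:sigma}
\sin\frac{(t-j)\delta}2=\cos\Big(\sigma_t+\frac{(n-2j)\delta}4\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:peak}]
We have $\sigma_T\in[-\delta/2,0]$. On this segment, the function
\[
\sigma\mapsto\prod_{j=0}^{n-1}\cos\Big(\sigma+\frac{(n-2j)\delta}4\Big)
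\]
is positive and log-concave. At both endpoints it equals $\cos(n\delta/4)\prod_{j=1}^{n-1}\cos((n-2j)\delta/4)$, so it is at least this large at $\sigma_T$. Omitting one factor only increases the product. Hence~\eqref{eq:ell} and~\eqref{eq:sigma} give
\begin{equation}\label{eq:atT}
|\ell_k(T)|\ge\cos(n\delta/4)\qb{n-1}kK .
\end{equation}
For $t>T$ and $r\le1$, we have $r^{t-k}\le r\cdot r^{T-k}$. By~\eqref{eq:amp}, Lemma~\ref{lem:uniform} and~\eqref{eq:atT},
\[
\sM_t(r\RR_n(\delta)|\D_n(w))\le\frac r{\cos(n\delta/4)}\sum_{k=0}^{n-1}w_kr^{T-k}|\ell_k(T)|\le\frac{r\mu}{\cos(n\delta/4)} .
\]
Together with Theorem~\ref{th:main}, this proves the first claim. For the second, sum the bound of Lemma~\ref{lem:uniform} and the bound~\eqref{eq:atT} over $k$, using~\eqref{eq:C}.
\end{proof}

\section{Lower bounds after the Nyquist time}\label{sec:lower}

We begin with an example showing that, for $t=n+1$ and even $n$, the condition $t\le T$ in Theorem~\ref{th:main} cannot be relaxed at all.

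\begin{example}\label{ex:first}
Let $n$ be even and $n\delta<2\pi<(n+2)\delta$, so that $T=n$. Take $w=(0,\dots,0,1)$ and $r=1$; then the amplitude at $t=n+1$ is $|\sh_2|$. The roots $\pm q^j$, $1\le j\le n/2$, are separated, and they have
\[
|\sh_2|=\Big|\sum_{j=1}^{n/2}q^{2j}\Big|=\frac{\qn n}{\qn2} .
\]
The equispaced roots give $|\ell_{n-1}(n+1)|=|\qn{n+1}|\,\qn n/\qn2$. This is strictly smaller, because $|(n+1)\delta/2-\pi|<\delta/2<\pi/2$.
\end{example}

The construction for Theorem~\ref{th:lower} uses aliasing. On the $N$th roots of unity, $z^t$ coincides with a monomial $z^{t'}$ whose exponent is covered by Theorem~\ref{th:main}. We place all roots but one on this grid, and put the remaining one where the two monomials have opposite signs.

\begin{proposition}\label{prop:defect}
Let $n\ge2$ and $\delta=2\pi/N$ with an integer $N\ge2n$. For every $t>T$,
\[
\sM_t(\RR_n(\delta)|\D^n)\ge\frac{\Sigma_n(\delta)}{2n(n+1)} .
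\]
\end{proposition}

\begin{proof}
Put $A_s:=\sum_k|\ell_k(s)|$, which is $N$-periodic in $s\in\Z$. We first note that every separated tuple in $\T^n$ satisfies
\begin{equation}\label{eq:window}
\|\psi_s\|_1\le A_s,\qquad n-1-T\le s\le T .
\end{equation}
For $n\le s\le T$ this is Theorem~\ref{th:main}, and for $0\le s<n$ both sides equal $1$. For $s<0$, observe that $z^{n-1}\psi_s(1/z)$ is the Lagrange polynomial of $z^{n-1-s}$ on the conjugate tuple. That tuple is also separated, and $A_{n-1-s}=A_s$, so this case reduces to the first one.

Choose $m\ge1$ such that $t':=t-mN$ lies in $(T-N,T]$. Since $2T\ge N+n-1$, the bound~\eqref{eq:window} applies to $s=t'$. Let $\alpha=\lfloor n/2\rfloor$, $\beta=n-1-\alpha$, and
\[
W:=\{q^j:\ -\alpha\le j\le\beta+1\},\qquad Y:=W\setminus\{1,q\},\qquad z_*:=q^\xi\ \text{ with }\ \xi:=\frac1{2m} .
\]
The set $W$ consists of $n+1$ distinct $N$th roots of unity, and $z_*$ lies on the arc between $1$ and $q$. Hence $Y\cup\{z_*\}$ is a separated tuple of length $n$; we take it as the tuple of roots.

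We have $z^t=z^{t'}$ on $Y$, whereas $z_*^{t'}=-z_*^t$. With $f_Y(z):=\prod_{y\in Y}(z-y)$, it follows that
\[
\psi_t-\psi_{t'}=2z_*^t\,\frac{f_Y}{f_Y(z_*)} .
\]
By~\eqref{eq:window} and periodicity, $\|\psi_{t'}\|_1\le A_{t'}=A_t$. Both $\|\psi_t\|_1$ and $A_t$ are amplitudes at time $t$ of equations with separated roots. Therefore
\begin{equation}\label{eq:twocand}
\sM_t(\RR_n(\delta)|\D^n)\ge\frac{\|\psi_t\|_1+A_t}2\ge\frac{\|f_Y\|_1}{|f_Y(z_*)|} .
\end{equation}

To bound the numerator, let $v\in\T$ be opposite to the midpoint of the arc spanned by $W$. Each of the two points removed from $W$ is within distance $2$ of $v$. Since $n\delta\le\pi$,
\[
\|f_Y\|_1\ge|f_Y(v)|\ge\frac14\prod_{j=0}^n2\cos\frac{(n-2j)\delta}4=\cos^2(n\delta/4)\,C\ge\frac C2 .
\]
For the denominator, we use that $\sin(u)/u$ decreases on $(0,\pi]$ and that $\beta\le\alpha$:
\[
|f_Y(z_*)|=\prod_{j=1}^\alpha2\sin\frac{(j+\xi)\delta}2\ \prod_{j=1}^\beta2\sin\frac{(j+1-\xi)\delta}2\le D_\alpha\prod_{j=1}^\alpha\Big(1+\frac\xi j\Big)\Big(1+\frac{1-\xi}j\Big).
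\]
The $j$th factor of the last product is at most $(1+\frac1{2j})^2\le\frac{2j+1}{2j-1}$, so the product is at most $2\alpha+1\le n+1$. Finally, $D_k/D_{k-1}=\qn k/\qn{n-k}$ is at most $1$ exactly when $k\le n/2$. Thus $D_\alpha$ is the smallest of the $D_k$, and~\eqref{eq:K} gives $D_\alpha\le n/K$. Substituting these bounds in~\eqref{eq:twocand} gives the lower bound $CK/(2n(n+1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The upper bound in~\eqref{eq:plateau} is contained in Theorem~\ref{th:peak}. For the lower bound, let $N=\lfloor2\pi/\delta\rfloor\ge2n$ and $\delta'=2\pi/N\ge\delta$. Then $\RR_n(\delta')\subseteq\RR_n(\delta)$, and the Nyquist time for $\delta'$ is at most $T$. By Proposition~\ref{prop:defect}, it remains to check that $\Sigma_n(\delta')\ge\Sigma_n(\delta)/4$. For $0<\gamma\le\pi/n$,
\[
-\frac{d\log\Sigma_n(\gamma)}{d\log\gamma}=\sum_{j=1}^{n-1}\Big(\frac{j\gamma}2\cot\frac{j\gamma}2+2\,\frac{(n-2j)\gamma}4\tan\frac{(n-2j)\gamma}4\Big)\le n\Big(1+\frac\pi2\Big).
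\]
Since $\log(\delta'/\delta)\le1/N\le1/(2n)$, we get $\log(\Sigma_n(\delta)/\Sigma_n(\delta'))\le\frac12+\frac\pi4<\log4$, as required.

Now let $T<t\le2\pi/\delta$, so that $\sigma_t>0$. For $0\le j\le n-1$, the arguments of the cosines in~\eqref{eq:sigma} lie in $(-\pi/2,\pi/2]$, and the one with $j=0$ has the largest modulus. Hence, for every $k$,
\[
\prod_{j\ne k}\sin\frac{(t-j)\delta}2\le e^{\varphi(\sigma_t)},\qquad\varphi(\sigma):=\sum_{j=1}^{n-1}\log\cos\Big(\sigma+\frac{(n-2j)\delta}4\Big).
\]
On $[-\sigma_t,\sigma_t]$, the function $\varphi$ is even and $\varphi''\le-(n-1)$, so $\varphi(\sigma_t)\le\varphi(0)-(n-1)\sigma_t^2/2$. By~\eqref{eq:ell}, this gives $|\ell_k(t)|\le\qb{n-1}kKe^{-(n-1)\sigma_t^2/2}$. Summing over $k$ with~\eqref{eq:C} proves~\eqref{eq:fall}.
\end{proof}

\section{Several groups of roots, and a conjecture}\label{sec:products}

Theorem~\ref{th:main} extends to roots split into groups, each with its own radius and separation. No condition is imposed between different groups.

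\begin{corollary}\label{cor:groups}
Let $n=n_1+\dots+n_m$, $t\ge n$, and $w\in\R_+^n$. For $1\le l\le m$, let $r_l\ge0$ and $0<\delta_l<2\pi/n_l$ satisfy $(n_l+2(t-n))\delta_l\le2\pi$, and let $\zeta^{l}$ be the equispaced tuple for $(n_l,\delta_l)$. Then
\[
\sM_t\Big(\prod_{l=1}^mr_l\RR_{n_l}(\delta_l)\,\Big|\,\D_n(w)\Big)=\sum_{k=0}^{n-1}w_k\,\sch_{(t-n|n-1-k)}(r_1\zeta^{1},\dots,r_m\zeta^{m}) .
\]
\end{corollary}

\begin{proof}
Let $S_l$ be the series~\eqref{eq:gen} for the $l$th group. As $H$ and $E$ are multiplicative over the groups,
\[
1+(x+y)S=\prod_{l=1}^m\big(1+(x+y)S_l\big).
\]
Hence $\sch_{(a|b)}$ of the whole tuple is a polynomial with nonnegative coefficients in the values $\sch_{(a'|b')}$, $a'\le a$, of the groups. Such a value vanishes if $b'\ge n_l$. Otherwise, for $a=t-n$, Proposition~\ref{prop:hook} bounds its modulus by its value at $r_l\zeta^{l}$, which is nonnegative. The claim follows from~\eqref{eq:amp}.
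\end{proof}

Since $\RR_1(\delta)=\D$ for every $\delta$, the case $n_1=\dots=n_m=1$ with small $\delta_l$ is the polydisc theorem of~\cite{OS}.

The amplitude problem involves hooks only, but the hypothesis of Proposition~\ref{prop:hook} makes sense for any partition. We expect that it is always sufficient.

\begin{conjecture}
Let $0<\delta<2\pi/n$. Then~\eqref{eq:schur} holds for every partition $\lambda$ with at most $n$ parts and $(n+2\lambda_1-2)\delta\le2\pi$.
\end{conjecture}

The evidence is Proposition~\ref{prop:hook} and Rietsch's inequality at roots of unity. Our proof does not cover other shapes, for which we have no analogue of~\eqref{eq:identity}.

\begin{thebibliography}{99}

\bibitem{OS} D.~M. Ostrovskii and P.~S. Shcherbakov. Amplitude maximization in stable systems, Schur positivity, and some conjectures on polynomial interpolation. arXiv:2508.13554, 2025.

\bibitem{PSS} B.~T. Polyak, P.~S. Shcherbakov, and G.~Smirnov. Peak effects in stable linear difference equations. \emph{J. Difference Equ. Appl.}, 24:1488--1502, 2018.

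\bibitem{Ptak} V.~Pt\'ak. An infinite companion matrix. \emph{Comment. Math. Univ. Carolinae}, 19:447--458, 1978.

\bibitem{Young} N.~J. Young. Norms of matrix powers. \emph{Comment. Math. Univ. Carolinae}, 19:415--430, 1978.

\bibitem{Suf} T.~J. Suffridge. Starlike functions as limits of polynomials. In \emph{Advances in Complex Function Theory}, Lecture Notes in Math. 505, pages 164--203. Springer, 1976.

\bibitem{Lam} M.~Lamprecht. Suffridge's convolution theorem for polynomials with zeros in the unit disk. arXiv:1405.3682, 2014.

\bibitem{Rie} K.~Rietsch. Quantum cohomology rings of Grassmannians and total positivity. \emph{Duke Math. J.}, 110:523--553, 2001.

\bibitem{Gau} W.~Gautschi. On inverses of Vandermonde and confluent Vandermonde matrices. \emph{Numer. Math.}, 4:117--123, 1962.

\bibitem{SU} R.~Shah and J.~Urschel. On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices. arXiv:2604.15135, 2026.

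\bibitem{Mac} I.~G. Macdonald. \emph{Symmetric Functions and Hall Polynomials}. Oxford University Press, 2nd edition, 1995.

\bibitem{vDV} J.~F. van Diejen and L.~Vinet. The quantum dynamics of the compactified trigonometric Ruijsenaars--Schneider model. \emph{Comm. Math. Phys.}, 197:33--74, 1998.

\bibitem{Clu} J.~Clunie. On meromorphic schlicht functions. \emph{J. London Math. Soc.}, 34:215--216, 1959.

\end{thebibliography}

\end{document}
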